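# A SHORT PROOF OF TWO WEAK CONVERGENCE THEOREMS FOR PROJECTION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kubota, Takahashi and Takeuchi proved two weak convergence theorems for projection methods in a Hilbert space. The methods approximate a common point, assumed to exist, of the solution set of a monotone variational inequality and the fixed point set of a quasi-nonexpansive mapping $S$ with $I-S$ demiclosed at $0$. One theorem treats inverse strongly monotone mappings, and the other treats monotone Lipschitz continuous mappings under their Condition (E). We prove both, for the original ranges of parameters, by one short argument. A single rearrangement of the inequality characterizing the metric projection supplies both estimates that the argument needs. In the second theorem, Lipschitz continuity can be weakened to continuity together with boundedness on bounded sets.

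2020 *Mathematics Subject Classification.* 47J25, 47H05, 47H09.

*Key words and phrases.* Variational inequality, metric projection, quasi-nonexpansive mapping, extragradient method, weak convergence.

## 1. Introduction

In what follows, $H$ is a real Hilbert space, $I$ is its identity mapping, $C$ is a non-empty closed convex subset of $H$, and $P_C$ is the metric projection onto $C$. We write $N$ for the positive integers, and $\to$ and $\rightharpoonup$ for strong and weak convergence.

A mapping $S:C\to C$ is *quasi-nonexpansive* if its fixed point set $F(S)$ is non-empty and $\|Sx-w\|\le\|x-w\|$ for all $x\in C$ and $w\in F(S)$. We say that $I-S$ is *demiclosed at* $0$ if $x_n\in C$, $x_n\rightharpoonup u\in C$ and $x_n-Sx_n\to0$ together imply $u\in F(S)$.

A mapping $A:C\to H$ is *monotone* if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in C$. For $\alpha>0$, it is *$\alpha$-inverse strongly monotone* if this inner product is always at least $\alpha\|Ax-Ay\|^2$. Such a mapping is monotone and, by the Schwarz inequality, $1/\alpha$-Lipschitz continuous. The solution set of the variational inequality for $A$, and the projection step of size $\lambda>0$, are

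$$VI(C,A)=\{u\in C:\langle v-u,Au\rangle\ge0,\ \forall v\in C\},\qquad V_\lambda x=P_C(x-\lambda Ax).$$

For nonexpansive $S$ and inverse strongly monotone $A$, Takahashi and Toyoda [18] approximated a point of $F(S)\cap VI(C,A)$ by a Mann iteration built from $SV_\lambda$. Nadezhkina and Takahashi [13] treated monotone Lipschitz continuous $A$ by means of the extragradient step of Korpelevich [10]. Kubota, Takahashi and Takeuchi [11] extended both results. Their first main theorem is the following.

**Theorem 1.1** ([11, Theorem 4.1]). *Let $A:C\to H$ be $\alpha$-inverse strongly monotone and let $\{\lambda_n\}\subset[c,d]\subset(0,2\alpha)$. Let $S:C\to C$ be quasi-nonexpansive, with $I-S$ demiclosed at $0$ and $F(S)\cap VI(C,A)\ne\emptyset$. Given $\{\alpha_n\}\subset[a,b]\subset(0,1)$ and $x_1\in C$, put*

$$y_n=V_{\lambda_n}x_n,\qquad x_{n+1}=\alpha_nSy_n+(1-\alpha_n)x_n,\qquad n\in N.$$

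*Then $\{x_n\}$ and $\{y_n\}$ have a common weak limit in $F(S)\cap VI(C,A)$.*

Their second theorem uses an abstract form of the extragradient step. Mappings $W_n:C\to C$ satisfy *Condition (E) with* $\{V_{\lambda_n}\}$ if there are $M_1,M_2>0$ such that, for all $n\in N$, $x\in C$ and $v\in VI(C,A)$,

$$\|W_nx-x\|\le M_1\|V_{\lambda_n}x-x\|,\tag{E1}$$

$$\|x-V_{\lambda_n}x\|^2\le M_2\big(\|x-v\|^2-\|W_nx-v\|^2\big).\tag{E2}$$

**Theorem 1.2** ([11, Theorem 4.2]). *Let $A:C\to H$ be monotone and Lipschitz continuous, and let $\lambda_n\ge c>0$ for all $n$. Let $\{W_n\}$ be a sequence of quasi-nonexpansive self-mappings of $C$ satisfying Condition (E) with $\{V_{\lambda_n}\}$. With $S$, $\{\alpha_n\}$ and $x_1$ as in Theorem 1.1, put*

$$y_n=V_{\lambda_n}x_n,\qquad z_n=W_nx_n,\qquad x_{n+1}=\alpha_nSz_n+(1-\alpha_n)x_n,\qquad n\in N.\tag{1.1}$$

*Then $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ have a common weak limit in $F(S)\cap VI(C,A)$.*

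In [11], quasi-nonexpansiveness of $S$ and $W_n$ is phrased in terms of attractive points. The two formulations agree because these mappings have fixed points.

The two theorems are proved separately in [11], using five lemmas (Lemmas 2.3 and 3.1–3.4 there) and Opial's condition. The limit $x_n-y_n\to0$ is reached indirectly, after a squeezing argument for the distances to a solution. Theorem 1.1 needs a further stage, which establishes the strong convergence of $\{Ax_n\}$ and then invokes the firm nonexpansiveness of $P_C$.

Another approach to such results is the theory of strongly nonexpansive and strongly quasi-nonexpansive sequences [2, 3] (see also [1, Theorem 2.13]), or of weakly regular sequences [6]. There one combines a rule for products, a rule for relaxations and an abstract convergence theorem. Two facts about $V_\lambda$ must still be verified as hypotheses: a descent estimate, and the fact that $x_n-V_{\lambda_n}x_n\to0$ forces weak cluster points into $VI(C,A)$.

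We observe that both facts can be read from one inequality, (3.1), whose left side has two terms. Discarding the first term shows that Theorem 1.1 is a special case of Theorem 1.2. Discarding the second identifies the weak cluster points. Only one convergence proof is then needed, and it has no squeezing argument and no limit of $\{Ax_n\}$. It does not use the identities $F(V_\lambda)=F(W_n)=VI(C,A)$, the nonexpansiveness of $P_C$ or $I-\lambda A$, or any rule for products of mappings.

The outline of that proof is classical: decreasing distances, identification of cluster points, and uniqueness. It goes back to Opial [15] and Minty [12]. Our contribution is the shorter route through it, and the sources of the individual steps are recorded in Remarks 1 and 2.

## 2. Preliminaries

We need only the following elementary facts about Hilbert spaces; see [4]. Expanding the norms gives, for $x,y,v\in H$ and $t\in[0,1]$,

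$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2,\tag{2.1}$$

$$\|x-v\|^2-\|y-v\|^2=\|x-y\|^2+2\langle x-y,y-v\rangle.\tag{2.2}$$

The metric projection satisfies

$$\langle p-P_Cp,\;P_Cp-v\rangle\ge0,\qquad p\in H,\ v\in C.\tag{2.3}$$

A *weak cluster point* of a sequence is the weak limit of a subsequence. A bounded sequence in $C$ has a weak cluster point, and all its weak cluster points lie in $C$. If it has only one, it converges weakly to that point.

## 3. Lemmas

The first lemma needs no assumption on $A$.

**Lemma 3.1.** *Let $A:C\to H$, $\lambda>0$, $x,v\in C$ and $y=V_\lambda x$. Then*

$$\langle y-v,Av\rangle+\langle x-v,Ax-Av\rangle\le\Big\langle x-y,\;Ax-Av+\frac{y-v}{\lambda}\Big\rangle.\tag{3.1}$$

*Proof.* The right side minus the left side equals $\frac1\lambda\langle x-\lambda Ax-y,\;y-v\rangle$, which is non-negative by (2.3). □

**Lemma 3.2.** *Let $A:C\to H$ be $\alpha$-inverse strongly monotone, and let $\lambda>0$, $x\in C$, $y=V_\lambda x$ and $v\in VI(C,A)$. Then*

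$$\|x-v\|^2-\|y-v\|^2\ge\Big(1-\frac{\lambda}{2\alpha}\Big)\|x-y\|^2.$$

*Proof.* Put $r=\|Ax-Av\|$. On the left of (3.1), the first term is non-negative and the second is at least $\alpha r^2$. Hence

$$\frac1\lambda\langle x-y,y-v\rangle\ge\alpha r^2-r\|x-y\|\ge-\frac{\|x-y\|^2}{4\alpha}.$$

Substituting this into (2.2) gives the claim. □

**Remark 1.** The estimate in Lemma 3.2 is known. Its constant is the one given by the composition rule for averaged mappings of Ogura and Yamada [14]; see Combettes and Yamada [7, Propositions 2.1 and 2.4]. Inequality (3.1) lets us do without that rule.

## 4. Main Results

**Theorem 4.1.** *Let $A:C\to H$ be monotone, continuous and bounded on bounded sets. Let $\lambda_n\ge c>0$ for all $n$, and let the mappings $W_n:C\to C$ satisfy Condition (E) with $\{V_{\lambda_n}\}$. Let $S:C\to C$ be quasi-nonexpansive, with $I-S$ demiclosed at $0$, and suppose that $\Omega=F(S)\cap VI(C,A)$ is non-empty. Let $\{\alpha_n\}\subset[a,b]\subset(0,1)$ and $x_1\in C$. Then the sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ given by (1.1) have a common weak limit in $\Omega$.*

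*Proof.* Let $w\in\Omega$. By quasi-nonexpansiveness and (E2),

$$\|Sz_n-w\|^2\le\|z_n-w\|^2\le\|x_n-w\|^2-\frac1{M_2}\|x_n-y_n\|^2.$$

So (2.1), applied to $x_{n+1}-w=\alpha_n(Sz_n-w)+(1-\alpha_n)(x_n-w)$, gives

$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2-\frac a{M_2}\|x_n-y_n\|^2-a(1-b)\|x_n-Sz_n\|^2.\tag{4.1}$$

Thus $\{\|x_n-w\|\}$ converges for every $w\in\Omega$, the sequence $\{x_n\}$ is bounded, and $x_n-y_n\to0$ and $x_n-Sz_n\to0$. By (E1), also $x_n-z_n\to0$.

Let $u$ be a weak cluster point of $\{x_n\}$. Along the corresponding subsequence, $y_n\rightharpoonup u$ and $z_n\rightharpoonup u$. Since $z_n-Sz_n\to0$, demiclosedness gives $u\in F(S)$. Now let $v\in C$. The second term of (3.1) is non-negative by monotonicity, so

$$\langle y_n-v,Av\rangle\le\|x_n-y_n\|\Big(\|Ax_n-Av\|+\frac{\|y_n-v\|}{c}\Big).$$

The factor in parentheses is bounded, and therefore $\langle v-u,Av\rangle\ge0$. Take $v=u+t(p-u)$ with $p\in C$ and $0<t\le1$, divide by $t$, and let $t\to0$. This gives $\langle p-u,Au\rangle\ge0$. Hence $u\in\Omega$.

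Finally, let $u$ and $u'$ be weak cluster points of $\{x_n\}$. Both lie in $\Omega$, so the sequence

$$\|u'-x_n\|^2-\|u-x_n\|^2=\|u'-u\|^2+2\langle u'-u,u-x_n\rangle$$

converges. Along the two subsequences its limits are $\|u'-u\|^2$ and $-\|u'-u\|^2$, so $u=u'$. Therefore $x_n\rightharpoonup u$, and consequently $y_n\rightharpoonup u$ and $z_n\rightharpoonup u$. □

*Proof of Theorems 1.1 and 1.2.* In both theorems $A$ is monotone and Lipschitz continuous, hence continuous and bounded on bounded sets. So Theorem 1.2 is contained in Theorem 4.1. For Theorem 1.1, take $W_n=V_{\lambda_n}$. Then (E1) holds with $M_1=1$, and Lemma 3.2 gives (E2) with $M_2=2\alpha/(2\alpha-d)$. □

**Remark 2.** Keeping several residuals in one descent inequality, as in (4.1), is a familiar device; compare [6, Fact 2.8]. Passing to the limit in the projection inequality with $Ax_n$, without comparing it with $Ay_n$, is done for instance in [16, proof of Lemma 8.1]. The substitution $v=u+t(p-u)$ is Minty's argument [12]. The last paragraph of the proof is the usual Hilbert space proof of Opial's lemma [15]; see [4] and [5, Proposition 5.2].

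## 5. Applications

The proofs of Theorems 1.1 and 1.2 are complete and use nothing from this section. Here we recover the applications in [11] by standard computations. The first is the extragradient method, for which the estimate below goes back to Korpelevich [10]; see also [13] and [11, Lemmas 3.5 and 3.6].

**Theorem 5.1.** *Let $A:C\to H$ be monotone and $k$-Lipschitz continuous, and let $\{\lambda_n\}\subset[c,d]\subset(0,1/k)$. With $S$, $\{\alpha_n\}$ and $x_1$ as in Theorem 1.1, put*

$$y_n=V_{\lambda_n}x_n,\qquad z_n=P_C(x_n-\lambda_nAy_n),\qquad x_{n+1}=\alpha_nSz_n+(1-\alpha_n)x_n.$$

*Then $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ have a common weak limit in $F(S)\cap VI(C,A)$.*

*Proof.* By Theorem 4.1, it suffices to check Condition (E) for $W_nx=P_C(x-\lambda_nAV_{\lambda_n}x)$. Fix $n\in N$, $x\in C$ and $v\in VI(C,A)$, and write $\lambda=\lambda_n$, $y=V_\lambda x$ and $z=W_nx$. Since $P_C$ is nonexpansive, $\|z-y\|\le\lambda\|Ax-Ay\|\le\|x-y\|$. So (E1) holds with $M_1=2$.

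By (2.3) and monotonicity,

$$\langle x-\lambda Ay-z,z-v\rangle\ge0,\qquad\langle x-\lambda Ax-y,y-z\rangle\ge0,\qquad\lambda\langle Ay,y-v\rangle\ge0.$$

Adding these gives

$$\langle x-z,z-v\rangle+\langle x-y,y-z\rangle\ge\lambda\langle Ax-Ay,y-z\rangle\ge-dk\|x-y\|\,\|y-z\|.$$

Using (2.2) twice, we obtain

$$\begin{aligned}\|x-v\|^2-\|z-v\|^2&=\|x-y\|^2+\|y-z\|^2+2\langle x-y,y-z\rangle+2\langle x-z,z-v\rangle\\&\ge\|x-y\|^2+\|y-z\|^2-2dk\|x-y\|\,\|y-z\|\\&\ge(1-d^2k^2)\|x-y\|^2.\end{aligned}$$

So (E2) holds with $M_2=1/(1-d^2k^2)$. □

Next we consider the generalized hybrid mappings of Kocourek, Takahashi and Yao [9] and the mappings of García-Falset, Llorens-Fuster and Suzuki [8]. The latter class contains the mappings satisfying Suzuki's Condition (C) [17]. Demiclosedness is known for both classes [8, 17, 19], and we include the short verification.

**Theorem 5.2.** *Suppose that $S:C\to C$ satisfies one of the following conditions.*

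(1) *There are real numbers $\beta,\gamma$ such that, for all $x,y\in C$,*

$$\beta\|Sx-Sy\|^2+(1-\beta)\|x-Sy\|^2\le\gamma\|Sx-y\|^2+(1-\gamma)\|x-y\|^2.$$

(2) *There is $s\ge0$ such that $\|x-Sy\|\le s\|x-Sx\|+\|x-y\|$ for all $x,y\in C$.*

*If $F(S)\ne\emptyset$, then $S$ is quasi-nonexpansive and $I-S$ is demiclosed at $0$. Hence Theorems 1.1, 4.1 and 5.1 apply to $S$ under their remaining hypotheses.*

*Proof.* Taking $x\in F(S)$ in either condition gives $\|x-Sy\|\le\|x-y\|$. Now let $x_n\rightharpoonup u$ in $C$ and $x_n-Sx_n\to0$. Since $\{x_n\}$ is bounded, either condition with $x=x_n$ and $y=u$ yields

$$\limsup_n\big(\|Su-x_n\|^2-\|u-x_n\|^2\big)\le0.$$

By (2.2), the expression in parentheses tends to $\|Su-u\|^2$. Thus $Su=u$. □

Together with Theorems 1.1 and 5.1, this gives Theorems 5.1–5.5 of [11].
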